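\documentclass[10pt, a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem*{exm}{Example}

\begin{document}

\title{On the finite and infinite extendibility of Markov exchangeable sequences with finitely many states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In [Di Cecco, arXiv:0908.4158] the binary Markov exchangeable sequences of length $n$ that extend to a finite length $r$ are characterized by a linear program. We allow any finite number $d\geq2$ of states, assume neither stationarity nor recurrence, and show that such a program also controls infinite extendibility. Every $r$--extendible distribution contains an infinitely extendible component of weight at least $1-2^{d-1}d^3n^2/r$, and lies within total variation distance $15\cdot2^dd^3(n/r)\log(er/n)$ of an infinitely extendible distribution. For $n\geq6d$ and $r\geq n^2(3d)^{d-1}$, the first error is optimal up to a factor $O(d^3)$, and the second up to that factor and the logarithm. In particular, the exponential growth in $d$, which is absent for exchangeable sequences, cannot be avoided.
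\end{abstract}

\section{\large Introduction}

A random sequence $(X_1,\ldots,X_n)$ with values in a set $I$ of $d$ states is Markov exchangeable (ME) when the probability of a path depends only on its first state and its transition counts. It is $r$--extendible when it has the law of the first $n$ terms of an $I$--valued ME sequence of length $r$, where $r$ may be infinite. For ordinary exchangeability the relation between finite and infinite extendibility is well understood. Its geometry goes back to \cite{DeFinetti69} and \cite{Diaconis77}, and Diaconis and Freedman \cite{DFfinite} proved that an $r$--extendible exchangeable law is within total variation distance $dn/r$ of an $\infty$--extendible one.

Infinite ME sequences are also well understood. The recurrent ones are mixtures of Markov chains (\cite{DFMC}, see also \cite{Fortini02}). In general, on a finite state space, an extreme process follows a uniformly chosen path with prescribed transition counts and then a recurrent Markov chain on states not yet visited. This is part of the classification of Halberstam and Hutchcroft \cite[Corollary 1.5]{HH}, which completes the analysis begun in \cite{DFMC}.

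Less is known for finite sequences. Zaman described the extreme laws by urns in \cite{Zaman84}, and in \cite{Zaman86} he approximated short segments by mixtures of Markov chains under the assumption of stationarity. Bardet, Lancien and Nechita \cite{BLN} bounded an ME law from above by a mixture of Markov chains times a polynomial in the length. Extendibility itself was studied by Di Cecco \cite{DiCecco}. For $d=2$ he showed that the $r$--extendible laws form nested polytopes, and that membership can be decided by linear programming for each finite $r$. He did not obtain a criterion for $r=\infty$ or a rate of convergence of the polytopes, and he left the case $d>2$ open.

We compare finite and infinite extendibility for every $d$, with no further assumption on the law. We prove that an $r$--extendible ME law is $\infty$--extendible apart from a component of weight at most $2^{d-1}d^3n^2/r$. Thus one linear program determines, up to this error, the largest $\infty$--extendible part of any ME law. For $n\geq6d$ and $r\geq n^2(3d)^{d-1}$ we construct laws for which the exceptional weight is at least $2^dn^2/(132r)$. So both the order $n^2/r$ and the base $2$ of the exponential are correct. We also give bounds in total variation. They show that, for fixed $d$ and $n\geq6d$, the worst distance from the $\infty$--extendible laws tends to zero if, and only if, $n/r\to0$. To our knowledge these are the first such estimates without stationarity, even for $d=2$.

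Section \ref{sec:setting} fixes the notation and recalls the urn description. In Section \ref{sec:delayed} we introduce the approximating laws and prove the central estimate. Section \ref{sec:ext} contains the main theorem, the criterion for $r=\infty$ and the lower bounds. Two auxiliary results on a single urn are proved in the appendices.

\section{\large A general setting}\label{sec:setting}

Throughout, $|I|=d\geq2$ and $2\leq n\leq r$. We write finite sequences as words. A word $x$ has length $|x|$, set of states $A(x)$ and transition count matrix $N(x)$. For a matrix $\Theta=(\theta_{ij})$ we put $\Theta(x)=\prod_{k<|x|}\theta_{x_kx_{k+1}}$. Inequalities between measures are pointwise, and $\|P-P'\|=\max_E|P(E)-P'(E)|$.

Write $x\sim y$ if $x_1=y_1$ and $N(x)=N(y)$, and let $[s,R]$ be the class of words with first state $s$ and counts $R=(r_{ij})$. Equivalent words contain each state equally often and end in the same state. Hence $x\sim y$ implies $xw\sim yw$, and an initial segment of an ME sequence is ME. Let $S$ be the operator that averages a measure on $I^n$ over each class. It preserves total mass and order, does not increase distances, and fixes exactly the ME measures.

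A word is determined by its first state and its \emph{lists}, where the list of $i$ records in order the states that follow the occurrences of $i$. We use the BEST theorem in the following form (see \cite{Zaman84} and \cite[Theorem 2.2]{HH}).

\begin{thm}[BEST]\label{thm:best}
Let $[s,R]$ be a nonempty class, with set of states $V$ and last state $s'$. A family of lists comes from a word of $[s,R]$ if, and only if, the list of $i$ contains $r_{ij}$ copies of $j$ for all $i,j$, and the arrows from each $i\in V\setminus\{s'\}$ to the last entry of its list form a spanning tree of $V$ directed towards $s'$.
\end{thm}

Choose a word uniformly in $[s,R]$, let $m_i$ be the number of occurrences of $i$, and condition on the tree. The lists become independent. The first $m_i-1$ entries of the list of $i$ are drawn without replacement from an urn with $k_{ij}$ balls labelled $j$, where
\begin{equation}\label{eq:urns}
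\sum_jk_{ij}=m_i-1,\qquad\sum_ik_{ij}\leq\sum_ir_{ij}\leq m_j .
\end{equation}
Here $k_{ij}=r_{ij}-1$ if $i\to j$ is in the tree, and $k_{ij}=r_{ij}$ otherwise. This is Zaman's urn model.

Adapting the notation of \cite{DiCecco}, let $\Gamma_n$ be the simplex of ME laws on $I^n$, and $\Gamma_r^{(n)}$ the set of the $r$--extendible ones, $n\leq r\leq\infty$. These sets decrease with $r$. For $P\in\Gamma_n$ define
\[
\omega_r(P)=\sup\big\{c\geq0\;:\;cP'\leq P\text{ for some }P'\in\Gamma_r^{(n)}\big\}.
\]
In the terminology of \cite{PL}, this is the latent weight of $P$ with respect to $\Gamma_r^{(n)}$.

For finite $r$, the set $\Gamma_r^{(n)}$ is the convex hull of the laws $\gamma_C$ of the first $n$ states of a uniform word of $C$, where $C$ ranges over the classes of length $r$. For $x_1=s$ we have $\gamma_{[s,R]}(x)=|[x_n,R-N(x)]|/|[s,R]|$, and these cardinalities are given by Whittle's formula \cite{Whittle55}. So $\omega_r(P)$ is the value of the linear program
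\begin{equation}\label{eq:LP}
\text{maximize }\sum_Cc_C\qquad\text{subject to }\quad c_C\geq0,\quad\sum_Cc_C\,\gamma_C\leq P,
\end{equation}
and $P$ is $r$--extendible exactly when this value is $1$. This restates the criterion of \cite{DiCecco} in coordinates that make sense for every $d$. Our aim is to find what \eqref{eq:LP} says about $\omega_\infty(P)$.

\section{\large Delayed Markov chains}\label{sec:delayed}

Let $u$ be a word with $0\leq|u|\leq n$, let $b\in I\setminus A(u)$, and let $\Theta$ be a stochastic matrix on $I\setminus A(u)$. Consider the process that writes $u$ and then runs the Markov chain $\Theta$ from $b$. We call the law $D_{u,b,\Theta}$ of its first $n$ states a \emph{delayed chain}. The delayed chains with $|u|=n$ are the point masses at the words that omit some state. Let $\mathcal D_n$ be the convex hull of all the laws $SD_{u,b,\Theta}$. It is compact, since there are finitely many pairs $(u,b)$ and $\Theta$ ranges over a compact set.

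These laws are modelled on the extreme processes of \cite{DFMC,HH}. We need only the following elementary fact.

\begin{prop}\label{prop:delayed}
$\mathcal D_n\subseteq\Gamma_\infty^{(n)}$.
\end{prop}

\begin{proof}
Markov chains are ME, so let $u$ be nonempty. Modify the process by replacing $u$ with an independent uniform word $u'\sim u$. An initial segment longer than $u$ has the form $u'v$, with one transition leaving $A(u)$ and none entering it. Any equivalent word is therefore of the form $u''v'$ with $u''\sim u$ and $v'\sim v$, and has the same probability. Thus the modified process is ME. The modification does not change the class of the first $n$ states, so their law is $SD_{u,b,\Theta}$.
\end{proof}

\subsection{\textmd{Interrupted lists}}

Let $V\subseteq I$, and let $q=(q_j)_{j\in V}$ be nonnegative with $q_\dagger=1-\sum_jq_j>0$. A \emph{$q$--list} is a random element of $V^{n-1}$ produced as follows. Draw independent symbols from $V\cup\{\dagger\}$ with law $q$, and copy them until the list is full or $\dagger$ appears. If $\dagger$ appears after the word $v$, the list is \emph{interrupted}. It is then completed according to some prescribed law $\kappa_v$ on the lists that begin with $v$.

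Put $q^v=\prod_kq_{v_k}$. For a law $\pi$ on $V^{n-1}$, let $\pi[v]$ be the probability of beginning with $v$. A set of words is prefix-free if none of them is a proper initial segment of another. The next two propositions are proved in Appendices A and B.

\begin{prop}\label{prop:fill}
Suppose that $\sum_{v\in\mathcal S}(q^v-\pi[v])\leq\eta$ for every prefix-free set $\mathcal S$ of words of length at most $n-1$. Then some $q$--list has a law within distance $\eta$ of $\pi$.
\end{prop}

\begin{prop}\label{prop:urn}
An urn holds $M-1\geq0$ balls, $k_j$ of them labelled $j\in V$. Let $\pi$ be a law on $V^{n-1}$ whose first $\min(M,n)-1$ entries are drawn from the urn without replacement.\\
\textbf{a$)$} There is $q$, with $q_j\leq k_j/M$ and $Mq_\dagger\leq dn$, such that $\pi$ is the law of a $q$--list.\\
\textbf{b$)$} Let $n\leq r<\infty$ and $\ell=2\log(er/n)$. There is $q$, with $q_j\leq k_j/M$ and $Mq_\dagger\leq13d\ell$, such that $\pi$ is within distance $7d\ell n/r$ of the law of a $q$--list.
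\end{prop}

\subsection{\textmd{Sequences read from independent lists}}

Let $Q=(q_{ij})$ be a nonnegative matrix on $V\subseteq I$ with $q_{i\dagger}=1-\sum_jq_{ij}>0$ for all $i$. The \emph{$Q$--chain} is the Markov chain on $V\cup\{\dagger\}$ with these transition probabilities. It is absorbed at $\dagger$ almost surely.

A sequence may well meet an interruption early, since it can start among states whose urns are small. The next theorem shows that what matters is only the risk of interruption during an excursion from one state $z$, which we are free to choose.

\begin{thm}\label{thm:key}
Fix $s,z\in V$, and let $\delta$ be the probability that the $Q$--chain started at $z$ is absorbed before returning to $z$. Give the states $i\in V$ independent $q_{i\cdot}$--lists. Let $X_1=s$, and let the $k$--th occurrence of $i$ be followed by the $k$--th entry of its list. Then the law $\mu$ of $X=(X_1,\ldots,X_n)$ satisfies $\mu\geq\nu$, where $\nu$ is a nonnegative combination of delayed chains with total mass
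\[
|\nu|\geq1-2^{d-1}(n-1)\,\delta .
\]
\end{thm}

\begin{proof}
Draw the symbols only when they are needed, and complete a list at the moment it is interrupted. Call a step \emph{good} if it uses a symbol of $V$ drawn before the interruption of its list, and \emph{bad} otherwise. We say that $X$ \emph{follows} a word $v$ from time $k$ if it traces $v$ by good steps, starting with $X_k=v_1$. We allow $v$ to end in $\dagger$, in which case the last step must be one at which $\dagger$ is drawn. The independence of the draws gives:
\begin{itemize}
\item[$(*)$] Given all that has been drawn to determine $X_1,\ldots,X_k$, the probability of following $v$ from time $k$ is at most $Q(v)$. Equality holds if $v_1=X_k$, $k+|v|-1\leq n$, and no state of $v$ is among $X_1,\ldots,X_{k-1}$.
\end{itemize}
Splitting according to the value of a stopping time, we see that $(*)$ holds at stopping times too.

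\medskip\noindent\textit{Step 1: attempts.}
Put $A_t=\{X_1,\ldots,X_{t-1}\}$. The first \emph{attempt} opens at time $1$. An attempt opened at time $t$ \emph{fails} at the first time $k>t$ such that the step from time $k-1$ to time $k$ is bad, or $X_k\in A_t$. The \emph{cause} of the failure is $\dagger$ if that step is bad, and $X_k$ otherwise. The attempt is running at the times $t,\ldots,k-1$, or up to time $n$ if it does not fail. The next attempt opens at the first time $t'\geq k$ with $X_{t'}\notin A_{t'}$.

At most one attempt is running at any time, and every first visit to a state occurs while one is running. The lists used by an attempt were untouched when it opened. So, if its cause of failure is $\dagger$, that symbol was actually drawn at the last step.

Let $a(u,b)$ be the probability that $X$ begins with $ub$ and an attempt opens at time $|u|+1$. Suppose that $v_1=b$, that $v$ has no state in common with $u$, and that $|uv|\leq n$. By $(*)$, $a(u,b)Q(v)$ is the probability that $X$ begins with $uv$ and that an attempt opened at time $|u|+1$ is running at time $|uv|$. Consequently
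\begin{equation}\label{eq:split}
\mu(x)\geq\sum_{x=uv}a(u,v_1)\,Q(v),
\end{equation}
where the sum is over the splittings with $v$ nonempty and $A(u)\cap A(v)=\emptyset$.

\medskip\noindent\textit{Step 2: the measure $\nu$.}
For $A\subseteq V\setminus\{z\}$, let $g_A(i)$ be the probability that the $Q$--chain started at $i$ reaches $z$ without visiting $A$. Thus $g_A(z)=1$ and $g_A=0$ on $A$. Let $\rho_A=\sum_jq_{zj}g_A(j)$ be the probability of returning to $z$ while avoiding $A$. On $H_A=\{g_A>0\}$ define the Doob transform $\Theta_A$ by
\[
\theta_{ij}=\frac{q_{ij}\,g_A(j)}{g_A(i)}\quad(i\neq z),\qquad\theta_{zj}=\frac{q_{zj}\,g_A(j)}{\rho_A}.
\]
If $\rho_A=0$, make $z$ absorbing instead. This matrix is stochastic, and we extend it to $I\setminus A$ by making the other states absorbing. A word $v$ on $H_A$ with $|v|\leq n$ has at most $n-1$ steps from $z$, so telescoping gives
\begin{equation}\label{eq:doob}
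g_A(v_1)\,\rho_A^{\,n-1}\,\Theta_A(v)\leq Q(v).
\end{equation}
Set
\[
\nu_0=\sum_{u,b}a(u,b)\,g_{A(u)}(b)\,\rho_{A(u)}^{\,n-1}\,D_{u,b,\Theta_{A(u)}},
\]
summing over the words $u$ on $V\setminus\{z\}$ with $|u|<n$, and over $b\in H_{A(u)}$. By \eqref{eq:split} and \eqref{eq:doob}, $\nu_0\leq\mu$.

Let $Z$ be the set of words of length $n$ that contain $z$. Define $\nu$ to be $\nu_0$ on $Z$ and $\mu$ outside $Z$. Point masses outside $Z$ are delayed chains. So $\nu$ is a nonnegative combination of delayed chains, $\nu\leq\mu$, and $1-|\nu|=\mu(Z)-\nu_0(Z)$.

When $X\in Z$, let $A^*=A_t$, where $t$ is the opening time of the attempt running at the first visit to $z$. If a word $v$ avoids $A$, ends at its first $z$ and has $Q(v)>0$, then it lies in $H_A$ and $g_A(v_1)\Theta_A(v)=Q(v)$. Summing over such words and using Step 1, we obtain $\nu_0(Z)=E[\rho_{A^*}^{\,n-1};\,X\in Z]$. Therefore
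\begin{equation}\label{eq:loss}
1-|\nu|\leq(n-1)\,E[1-\rho_{A^*};\,X\in Z]=(n-1)\Pr(B).
\end{equation}
Here $B$ is the event that $X\in Z$ and that an independent $Q$--chain $W$, started at $z$, enters $A^*\cup\{\dagger\}$ before returning to $z$.

\medskip\noindent\textit{Step 3: the probability of $B$.}
On $B$, let $y_0=z$ and let $y_1$ be the first point of $A^*\cup\{\dagger\}$ visited by $W$. If $h\geq1$ and $y_h\neq\dagger$, consider the attempt running at the first visit to $y_h$. It precedes the corresponding attempt for $y_{h-1}$, because $y_h$ had already appeared when the latter opened. So it has failed, and we let $y_{h+1}$ be the cause. The attempts considered are earlier and earlier. We thus obtain distinct states $y_0,\ldots,y_l$, with $l\geq0$, followed by $y_{l+1}=\dagger$. Put $Y=\{y_0,\ldots,y_l\}$.

Let $T_h$ be the time of the first visit of $X$ to $y_h$. For $1\leq h\leq l$, let $F_h$ be the failure time of the attempt running at $T_h$. Then
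\[
T_l<F_l\leq T_{l-1}<\cdots\leq T_1<F_1\leq T_0 .
\]
From $T_h$ to $F_h$, the sequence follows a word $v^{(h)}$ leading from $y_h$ to $y_{h+1}$. The intermediate states of this word differ from $y_0,\ldots,y_{h-1}$, which have not yet appeared. They also differ from $y_{h+1},\ldots,y_l$, which appeared before the attempt opened. Likewise, since $Y\setminus\{z\}\subseteq A^*$, the chain $W$ begins with a word $v^{(0)}$ from $z$ to $y_1$ that has no intermediate state in $Y$.

Now fix states $y_1,\ldots,y_l$ and words $v^{(0)},\ldots,v^{(l)}$ subject to these restrictions. Consider the event that $W$ begins with $v^{(0)}$ and that, for each $h\geq1$, $X$ follows $v^{(h)}$ from time $T_h$ and finishes by time $T_{h-1}$. The $T_h$ are now stopping times. Applying $(*)$ at $T_1,T_2,\ldots,T_l$ in turn, we see that the event has probability at most $\prod_{h=0}^lQ(v^{(h)})$.

Join $v^{(0)},v^{(1)},\ldots,v^{(l)}$ at their common endpoints. The result is a path $w$ from $z$ to $\dagger$ with no return to $z$, and $Q(w)=\prod_hQ(v^{(h)})$. The pair $(Y,w)$ determines all our choices: the states of $Y$ first appear in $w$ in the order $y_0,\ldots,y_l$, and the pieces are recovered by cutting at these first appearances. There are at most $2^{d-1}$ sets $Y$, and $\sum_wQ(w)=\delta$. Hence $\Pr(B)\leq2^{d-1}\delta$, and \eqref{eq:loss} concludes the proof.
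\end{proof}

\section{\large Extendibility}\label{sec:ext}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $d\geq2$, $2\leq n\leq r<\infty$ and $P\in\Gamma_r^{(n)}$. There are $\infty$--extendible laws $P',P''\in\mathcal D_n$ such that
\[
\textbf{a$)$}\quad P\geq\Big(1-2^{d-1}d^3\,\frac{n^2}{r}\Big)P',\qquad\qquad
\textbf{b$)$}\quad\|P-P''\|\leq15\cdot2^dd^3\,\frac nr\,\log\frac{er}n .
\]
Consequently, every $P\in\Gamma_n$ satisfies
\begin{equation}\label{eq:sandwich}
\omega_r(P)-2^{d-1}d^3\,\frac{n^2}r\;\leq\;\omega_\infty(P)\;\leq\;\omega_r(P).
\end{equation}
\end{thm}

\begin{proof}
Take an ME sequence of length $r$ extending $P$, and condition on its class and on its tree. The lists are then independent and given by urns satisfying \eqref{eq:urns}. Truncate or pad each list to length $n-1$. This does not affect the first $n$ states.

Apply Proposition \ref{prop:urn} to each list, with $M=m_i$. In case a) put $K=dn$ and $\eta=0$. In case b) put $K=13d\ell$ and $\eta=7d\ell n/r$. We obtain a matrix $Q$ with
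\[
\sum_im_iq_{ij}\leq m_j,\qquad0<m_iq_{i\dagger}\leq K,
\]
and the conditional law of the first $n$ states is within $d\eta$ of a law $\mu$ of the kind considered in Theorem \ref{thm:key}.

Choose $z$ with $m_z\geq r/d$. Let $G_k(j)$ be the expected number of visits to $j$, at times $0,\ldots,k$, that the $Q$--chain started at $z$ makes before returning to $z$. Then $G_k(z)=1$, while for $j\neq z$ we have $G_0(j)=0$ and $G_{k+1}(j)=\sum_iG_k(i)q_{ij}$. By induction $G_k(j)\leq m_j/m_z$. Hence
\[
\delta=\lim_{k\to\infty}\sum_jG_k(j)\,q_{j\dagger}\leq\frac{dK}{m_z}\leq\frac{d^2K}r .
\]
Put $\varepsilon=2^{d-1}d^2Kn/r$. We may assume $\varepsilon<1$, since otherwise the claimed bound is trivial. Apply Theorem \ref{thm:key} and average over the class and the tree. This gives a law $\bar\mu$ with $\|P-\bar\mu\|\leq d\eta$, and a nonnegative combination $\bar\nu\leq\bar\mu$ of delayed chains with mass at least $1-\varepsilon$. The law $P^*=S\bar\nu/|\bar\nu|$ belongs to $\mathcal D_n$. Since $SP=P$,
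\[
S\bar\mu\geq(1-\varepsilon)P^*,\qquad\|P-S\bar\mu\|\leq d\eta .
\]
In case a) we have $S\bar\mu=P$, which proves the claim. In case b), using $7d^2\leq2^dd^3$,
\[
\|P-P^*\|\leq\varepsilon+d\eta=\big(13\cdot2^{d-1}d^3+7d^2\big)\frac{\ell n}r\leq15\cdot2^dd^3\,\frac nr\,\log\frac{er}n .
\]
Finally, any $P\in\Gamma_n$ dominates $\omega_r(P)P_1$ for some $P_1\in\Gamma_r^{(n)}$. Part a) applied to $P_1$ gives the first inequality in \eqref{eq:sandwich}. The second follows from $\Gamma_\infty^{(n)}\subseteq\Gamma_r^{(n)}$.
\end{proof}

Thus the program \eqref{eq:LP} computes $\omega_\infty(P)$ to any prescribed accuracy, with $r$ chosen in advance. In the other direction, a law with $\omega_\infty(P)\leq1-\alpha$, $\alpha>0$, cannot be extended beyond length $2^{d-1}d^3n^2/\alpha$.

\subsection{\textmd{$\infty$--extendible case}}

Letting $r\to\infty$ gives an exact criterion. It can also be deduced from \cite[Corollary 1.5]{HH}, but the proof below does not use any representation theorem for infinite sequences.

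\begin{thm}\label{thm:infty}
$\Gamma_\infty^{(n)}=\bigcap_{r<\infty}\Gamma_r^{(n)}=\mathcal D_n$. Equivalently, $P\in\Gamma_n$ is $\infty$--extendible if, and only if, there are finite measures $\lambda_{u,b}$ on the stochastic matrices over $I\setminus A(u)$, for $|u|<n$ and $b\notin A(u)$, such that every class $C$ of length $n$ satisfies
\begin{equation}\label{eq:criterion}
P(C)\geq\sum_{x\in C}\ \sum_{x=uv}\int\Theta(v)\,d\lambda_{u,v_1}(\Theta),
\end{equation}
with equality when the words of $C$ contain all $d$ states. The splittings are as in \eqref{eq:split}.
\end{thm}

\begin{proof}
Proposition \ref{prop:delayed} gives $\mathcal D_n\subseteq\Gamma_\infty^{(n)}\subseteq\bigcap_r\Gamma_r^{(n)}$. By Theorem \ref{thm:main}, a law in the intersection is at distance zero from the compact set $\mathcal D_n$. For the second formulation, the right side of \eqref{eq:criterion} is the mass given to $C$ by a mixture of delayed chains with $|u|<n$. Those with $|u|=n$ add arbitrary nonnegative masses to the classes that omit a state, and nothing to the others.
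\end{proof}

Call $x$ \emph{irreducible} if $N(x)$ is an irreducible matrix on the whole of $I$. A delayed chain with $u$ nonempty never returns to $A(u)$ from outside, so it gives no mass to such words. Hence, for $P\in\Gamma_\infty^{(n)}$, there are finite measures $\lambda_s$ on the stochastic matrices over $I$ such that
\begin{equation}\label{eq:irr}
P(x)\geq\int\Theta(x)\,d\lambda_{x_1}(\Theta)\quad\text{for all }x\in I^n,\text{ with equality for irreducible }x.
\end{equation}
From now on $I=\{1,\ldots,d\}$, and $1^k$ is the word made of $k$ ones. We extract two necessary conditions.

\begin{prop}\label{prop:nec}
Let $P\in\Gamma_\infty^{(n)}$.\\
\textbf{a$)$} If $P(1^n)=0$, then $P(x)=0$ for every irreducible $x$ that starts at $1$ and contains the transition $(1,1)$.\\
\textbf{b$)$} If $x,x',x''$ are irreducible, have the same first state, and $2N(x)=N(x')+N(x'')$, then $2P(x)\leq P(x')+P(x'')$.
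\end{prop}

\begin{proof}
Use \eqref{eq:irr}. In a), $\theta_{11}=0$ holds $\lambda_1$--almost everywhere. In b), $\Theta(x)^2=\Theta(x')\Theta(x'')$, so $2\Theta(x)\leq\Theta(x')+\Theta(x'')$.
\end{proof}

\begin{exm}
\normalfont
It was observed in \cite{DiCecco} that all binary ME laws of length $3$ extend to every length. In general, $\Gamma_\infty^{(n)}=\Gamma_n$ if, and only if, $n\leq d+1$. Indeed, a word of length at most $d+1$ omits a state, or ends in a new state, or has its only repetition in the last place. In each case its point mass is a delayed chain, the chain being a deterministic cycle in the third case. For $n\geq d+2$, the uniform law on the class of $1^{n-d}\,2\cdots d\,1$ violates Proposition \ref{prop:nec} a).
\end{exm}

\subsection{\textmd{Lower bounds}}

The factor $2^{d-1}$ arose from a union bound over sets of states, and one might expect it to be wasteful. It is not.

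\begin{thm}\label{thm:lower}
Let $d\geq2$ and $n\geq6d$.\\
\textbf{a$)$} If $r\geq n^2(3d)^{d-1}$, some $P\in\Gamma_r^{(n)}$ has $\;1-\omega_\infty(P)\geq2^dn^2/(132\,r)$.\\
\textbf{b$)$} If $r\geq n(3d)^{d-1}$, some $P\in\Gamma_r^{(n)}$ has $\;\|P-P'\|\geq2^dn/(220\,r)$ for all $P'\in\Gamma_\infty^{(n)}$.
\end{thm}

\begin{proof}
Let $c=n-2$ in case a) and $c=1$ in case b). Put $c_i=c\,(3d)^{i-1}$ for $1\leq i<d$, so that $r\geq3dn\,c_{d-1}$ in both cases. Define $R$ by
\[
r_{11}=c,\qquad r_{i,i+1}=c_i+1,\qquad r_{i+1,i}=c_i\qquad(1\leq i<d).
\]
Choose $r_{dd}$ so that the total is $r-1$, and let all other entries be zero. The entries other than $r_{dd}$ sum to at most $(d+3)c_{d-1}$. Hence $r_{dd}\geq(3dn-d-4)c_{d-1}\geq5nc_{d-1}$. The graph of $R$ is connected and has the degrees of an Eulerian path from $1$ to $d$, so $[1,R]$ is nonempty. Its only spanning tree directed towards $d$ is $1\to2\to\cdots\to d$. By Theorem \ref{thm:best}, the lists of a uniform word of $[1,R]$ are independent. Let $P=\gamma_{[1,R]}$.

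Put $h=n-3d+2\geq n/2$. For $a=0,1,2$, let $C_a$ be the class of length $n$ with first state $1$ and counts
\[
n_{11}=a,\qquad n_{i,i+1}=2,\qquad n_{i+1,i}=1\quad(1\leq i<d),\qquad n_{dd}=h-a .
\]
Its words are irreducible. The list of each state $1<i<d$ can be arranged in two ways, and Theorem \ref{thm:best} gives
\begin{equation}\label{eq:card}
|C_a|=(a+1)\,2^{d-2}\,(h-a+1).
\end{equation}

Fix $x\in C_1$. The long word begins with $x$ exactly when each of its lists begins with the corresponding list of $x$. So $P(x)$ is a product of $d$ factors, which we bound in turn.
\begin{itemize}
\item The list of $1$ in $x$ is $(1,2,2)$ or $(2,1,2)$. The factor is $1/2$ if $c=1$, and $c/(4(2c-1))$ if $c\geq2$. In both cases it is at least $1/8$.
\item For $1<i<d$, put $L=c_{i-1}+c_i\leq2c_i$. The factor is
\[
\frac{c_{i-1}\,c_i\,(c_i-1)}{L(L-1)(L-2)}\geq\frac{c_{i-1}\,c_i^2}{L^3}=\frac1{3d}\Big(1+\frac1{3d}\Big)^{-3}\geq\frac{e^{-1/d}}{3d}.
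\]
\item The list of $d$ in $x$ has one entry $d-1$ and fewer than $n$ entries $d$. By exchangeability we may place the entry $d-1$ first. The factor is then at least
\[
\frac{c_{d-1}}r\Big(1-\frac{nc_{d-1}}{r_{dd}}\Big)\geq\frac{4c_{d-1}}{5r}.
\]
\end{itemize}
Since $|C_1|=2^{d-1}h\geq2^{d-2}n$ and $c_{d-1}=c\,(3d)^{d-2}$, we obtain
\begin{equation}\label{eq:PC1}
P(C_1)\geq\frac{2^d\,n\,c}{40e\,r}\geq\frac{2^d\,n\,c}{110\,r}.
\end{equation}

In case a), $P(1^n)=0$ because $r_{11}=n-2$. Suppose $\omega P'\leq P$ with $\omega>0$ and $P'\in\Gamma_\infty^{(n)}$. Then $P'(1^n)=0$, so $P'(C_1)=0$ by Proposition \ref{prop:nec} a). Hence $\omega\leq1-P(C_1)$. Now use \eqref{eq:PC1} and $c\geq5n/6$.

In case b), the entire list of $1$ in the long word is $(1,2,2)$ or $(2,1,2)$. Hence $P(C_0\cup C_2)=0$. Let $P'\in\Gamma_\infty^{(n)}$. By Proposition \ref{prop:nec} b),
\[
\frac{2P'(C_1)}{|C_1|}\leq\frac{P'(C_0)}{|C_0|}+\frac{P'(C_2)}{|C_2|}.
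\]
By \eqref{eq:card}, $|C_1|\leq2\min(|C_0|,|C_2|)$, so $P'(C_1)\leq P'(C_0\cup C_2)\leq\|P-P'\|$. It follows that $P(C_1)\leq2\|P-P'\|$, and \eqref{eq:PC1} completes the proof.
\end{proof}

Fix $d$, and let $n\geq6d$ and $r\geq n$ vary. The largest distance from a law of $\Gamma_r^{(n)}$ to $\Gamma_\infty^{(n)}$ tends to zero if, and only if, $n/r\to0$. Sufficiency is Theorem \ref{thm:main} b). Conversely, suppose that $r\leq Kn$ along a subsequence, where we may take $K\geq(3d)^{d-1}$ to be an integer. Then $\Gamma_{Kn}^{(n)}\subseteq\Gamma_r^{(n)}$, and by Theorem \ref{thm:lower} b) the distance stays above $2^d/(220K)$.

\section{\large Concluding remarks}

For $n\geq6d$ and $r\geq n^2(3d)^{d-1}$ we have shown that
\[
\frac1{132}\cdot\frac{2^dn^2}r\;\leq\;\sup_{P\in\Gamma_r^{(n)}}\big(1-\omega_\infty(P)\big)\;\leq\;\frac{d^3}2\cdot\frac{2^dn^2}r .
\]
So a sufficiently long finite extension justifies, up to a known error, an infinite ME model. In the worst case, however, the constant in front of $1/r$ is exponential in the number of states, both for this weight and in total variation. For exchangeable sequences the constant in total variation is at most linear in $d$.

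We have not determined the correct power of $d$, nor whether the logarithm in Theorem \ref{thm:main} b) is needed. The vertices and facets of the polytopes $\Gamma_r^{(n)}$ also remain to be described.

\section*{\large Appendix A. Proof of Proposition \ref{prop:fill}}

We choose the laws $\kappa_v$ in order of decreasing length of $v$. For $|v|=n-1$, let $\sigma_v$ be the mass $q^v$ placed at $v$. For shorter words let
\[
\sigma_v=\sum_{j\in V}\sigma_{vj}+q^vq_\dagger\,\kappa_v .
\]
Then $\sigma_v$ has mass $q^v$ and is carried by the set $U_v$ of lists that begin with $v$. For the empty word, $\sigma_\emptyset$ is the law of the $q$--list. Let $\beta_v$ be the mass of $(\sigma_v-\pi)_+$.

When $\kappa_v$ is to be chosen, the room left under $\pi$ is the measure $(\pi-\sum_j\sigma_{vj})_+$ on $U_v$. If its mass is at least $q^vq_\dagger$, place the new mass within it. Then $\beta_v=\sum_j\beta_{vj}$. Otherwise fill all the room and put the remainder anywhere in $U_v$. Then $\sigma_v\geq\pi$ on $U_v$, and $\beta_v=q^v-\pi[v]$.

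For $|v|=n-1$ we have $\beta_v=(q^v-\pi[v])_+$. By induction, each $\beta_v$ is therefore the sum of $q^w-\pi[w]$ over a possibly empty prefix-free set of words $w$ beginning with $v$. In particular $\|\sigma_\emptyset-\pi\|=\beta_\emptyset\leq\eta$. \hfill$\Box$

\section*{\large Appendix B. Proof of Proposition \ref{prop:urn}}

For a word $v$ of length $N\leq n-1$, let $N_j$ be its number of entries equal to $j$. If $N_j\leq k_j$ for all $j$, then
\begin{equation}\label{eq:hyper}
\pi[v]=\frac{\prod_j(k_j)_{N_j}}{(M-1)_N},
\end{equation}
where $(k)_N$ is the falling factorial.

\medskip\noindent\textbf{a)} Take $q_j=(k_j-n+2)_+/M$. Then $Mq_\dagger\leq1+d(n-2)\leq dn$. If $q^v>0$, every state $j$ in $v$ has $k_j\geq n-1$. So \eqref{eq:hyper} applies, and each factor of $(k_j)_{N_j}$ is at least $k_j-n+2$. Thus $\pi[v]\geq q^v$ for all $v$, and Proposition \ref{prop:fill} applies with $\eta=0$.

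\medskip\noindent\textbf{b)} Put $q_j=0$ when $k_j=0$. Words containing such a state have $q^v=0$ and can be ignored, so below $j$ ranges over the states with $k_j>0$. Define
\[
p_j=\frac{k_j}M,\qquad q_j=p_j\exp\Big(-\frac{6\ell}{k_j}-\frac{6d\ell+1}M\Big),\qquad J=\lceil r/n\rceil .
\]
From $1-e^{-x}\leq x$ and $\ell\geq2$ we get $Mq_\dagger\leq1+6d\ell+(6d\ell+1)\leq13d\ell$.

Complete $p$ to a probability by an extra symbol of mass $1/M$. Then $p^v$ is the probability that an i.i.d.\ sequence begins with $v$, so $\sum_{v\in\mathcal S}p^v\leq1$ for every prefix-free $\mathcal S$. The empty word contributes nothing to $\sum_{v\in\mathcal S}(q^v-\pi[v])$. For the other words put $t=N/M$, and distinguish three kinds.

\medskip\noindent\textit{First kind: $t>1/2$, or $N_j>k_j$ for some $j$.}
The definition of $q$ gives $q^v\leq e^{-\ell}p^v$. These words contribute at most $e^{-\ell}$.

\medskip\noindent\textit{Second kind: the remaining words for which some $j$ violates}
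\begin{equation}\label{eq:typical}
(N_j-tk_j)^2\leq3\ell\,\big(N_j+tk_j+k_j/J\big).
\end{equation}
We use the maximal form of Bernstein's inequality (see \cite{Freedman75}). For independent centred variables bounded by $1$ in absolute value, with total variance at most $\Lambda$, the probability that some partial sum has absolute value at least $x$ is at most $2\exp(-x^2/(2\Lambda+2x/3))$.

Along the i.i.d.\ sequence, $N_j-tk_j$ is such a partial sum, with variance at most $tk_j$. For $a=1,\ldots,J$, let $x_a$ be the positive root of $x^2=2\ell(ak_j/J+x/3)$. Outside an event of probability at most $2Je^{-\ell}$, we have $|N_j-tk_j|<x_a$ for all $a$ and all $N\leq aM/J$. Take $a=\lceil tJ\rceil$ and use $|N_j-tk_j|\leq N_j+tk_j$. This gives
\[
(N_j-tk_j)^2\leq2\ell\Big(tk_j+\frac{k_j}J+\frac{N_j+tk_j}3\Big),
\]
which implies \eqref{eq:typical}. Since $q^v\leq p^v$ and $\mathcal S$ is prefix-free, the words of the second kind contribute at most $2dJe^{-\ell}$.

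\medskip\noindent\textit{Third kind: all other words.}
Let $\phi(u)=(1-u)\log(1-u)+u$, which is nonnegative on $[0,1]$. Comparing sums with integrals,
\begin{align*}
\log(k_j)_{N_j}&\geq\int_{k_j-N_j}^{k_j}\log x\,dx=N_j\log k_j-k_j\,\phi(N_j/k_j),\\
\log(M-1)_N&\leq\int_{M-N}^{M}\log x\,dx=N\log M-M\phi(t).
\end{align*}
From $\log x\leq x-1$ we have
\[
\phi(u)-\phi(t)-\phi'(t)(u-t)=(1-u)\log\frac{1-u}{1-t}+u-t\leq\frac{(u-t)^2}{1-t}.
\]
Moreover $\sum_jk_j=M-1$ and $\sum_j(N_j-tk_j)=t$, while $\phi'(t)=-\log(1-t)\leq1$ because $t\leq1/2$. Hence \eqref{eq:hyper} and \eqref{eq:typical} give
\begin{align*}
\log\frac{\pi[v]}{p^v}&\geq\phi(t)-t\phi'(t)-\frac1{1-t}\sum_j\frac{(N_j-tk_j)^2}{k_j}\\
&\geq-t-6\ell\sum_j\frac{N_j}{k_j}-6d\ell t-\frac{6d\ell}J\;=\;\log\frac{q^v}{p^v}-\frac{6d\ell}J .
\end{align*}
So $q^v-\pi[v]\leq(6d\ell/J)\,q^v$, and these words contribute at most $6d\ell/J$.

\medskip
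Finally, $e^{-\ell}=e^{-2}(n/r)^2$ and $r/n\leq J\leq2r/n$. The three contributions add up to at most
\[
\big(e^{-2}+4de^{-2}+6d\ell\big)\frac nr\leq\frac{7d\ell n}r,
\]
and Proposition \ref{prop:fill} gives the result. \hfill$\Box$

\end{document}
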